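# ReCROP: The Round Complexity of Conservative Rewards for Black-box Model-based Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based offline reinforcement learning (RL) can be made conservative by fitting a reward once, or by repeatedly retraining against rollouts of the current policy. This study asks how much repetition is necessary. We consider horizon $H$, $A$ actions, returns in $[0,1]$, a finite realizable model class $\mathcal M$, and single-policy concentrability $C$. The class is a black box, accessed by loss minimization and forward simulation. Both operations are free. The cost is the number of *rounds*, each adding at most $m$ synthetic state-action pairs to the training set.

Let $L=H\log A/\log m$. Suppose that $m$ is superpolynomial in $H$, $A$, $1/\varepsilon$ and $\log|\mathcal M|$, and that $L\gg\log(1/\varepsilon)$. With an offline sample size linear in $C$, the worst-case number of rounds needed for suboptimality $\varepsilon$ is $(1+o(1))L/\varepsilon$. Unlimited offline data do not change this number if rollouts must start at initial states. With ample data and random actions at dataset states, it falls to $(1+o(1))L$, provided that $\log m\gg L\log(CAH/\varepsilon)$. All three statements follow from nonasymptotic upper and lower bounds.

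## I. Introduction

Offline RL optimizes a policy from a fixed dataset. Model-based methods fit a model to the data and run an online RL algorithm inside it. The policy can exploit model errors outside the data, so some conservatism is required.

Two designs are common. The first fixes a conservative reward before policy optimization [1]–[3]. In CROP, Li et al. [1] learn this reward by fitting the data while lowering the reward of random actions at dataset states. The second design keeps retraining the model against the current policy [4], [5]. Its idealized max–min form competes with every policy that the data cover [6], [7].

CROP is motivated by the cost of the second design, and it suggests that offline RL is online RL under one conservative reward. This raises two questions. How often must policy optimization send new rollouts back to model training? What do random actions at dataset states save?

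We answer both for finite realizable classes under the black-box protocol of Section III. The contributions are as follows.

1. **A refitted conservative reward.** ReCROP fixes the maximum-likelihood dynamics and refits only the reward. It competes with every covered policy using polynomially many training calls. A variant with exhaustive training attains the optimal leading constant for the number of rounds.
2. **A guarantee for random actions.** By branching from dataset states, $K$ rounds reach any accuracy $\varepsilon$. The offline sample size is polynomial for fixed $K$, and the batch size is larger by a factor of about $HA^{H/K}$.
3. **Matching lower bounds.** These allow arbitrary losses and unlimited training and planning. In particular, no constant number of polynomial-size rounds suffices at long horizons, even with $A=C=2$ and unlimited offline data.

Table I summarizes the results. Corollary 1 states the asymptotic regime precisely.

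**Table I.** Worst-case number of rounds, with $L=H\log A/\log m$.

| Offline data | Rollouts may start at | Rounds |
|---|---|---|
| Linear in $C$, worst case over $C$ | initial or dataset states | $(1+o(1))L/\varepsilon$ |
| Unlimited | initial states only | $(1+o(1))L/\varepsilon$ |
| Unlimited, with $\log m\gg L\log(CAH/\varepsilon)$ | initial or dataset states | $(1+o(1))L$ |

Section II discusses earlier work, and Section III defines the protocol. Section IV gives the algorithms and their analysis. Section V proves the lower bounds. Sections VI and VII discuss limitations and conclude.

## II. Related Work

**Fixed conservative rewards:** MOPO [2] and MOReL [3] rely on an uncertainty estimate. CROP [1] obtains a penalty inversely proportional to the behavior probability, and its performance bound compares with the behavior policy. Inverse-propensity penalties have guarantees in contextual bandits [8]. PET [9] trains a pessimistic reward against rejection sampling from a base policy, and competes with covered policies of that form.

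**Adversarial offline RL:** Max–min planning over plausible models attains suboptimality of order $\sqrt{C\log|\mathcal M|/n}$ [6], [7]. These results assume that the max–min problem can be solved. Standard no-regret implementations of pessimism use on the order of $1/\varepsilon^2$ updates [10].

**Rounds of adaptivity:** Round complexity has been studied in convex optimization [11], boosting [12] and on-demand sampling [13]. Oracle calls have also been counted in online model-based RL [14]. Ahn and Guha [15] obtain a trade-off of the same shape as $L/\varepsilon$ for matching. We know of no earlier lower bound on rounds of synthetic data in offline RL.

Our proofs borrow the following ideas:

- The reweighting uses the optimality condition for log-optimal portfolios [16]. The policy update is entropic mirror descent [17].
- The backward pass follows policy search by dynamic programming [18]. Resets to data states are known to help inverse RL [19]. Blocking disagreement regions follows selective classification under distribution shift [20].
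- Revealing one secret per round goes back to Nemirovski [11]. The new difficulties are to fit about $L/\varepsilon$ secrets into a horizon with room for $L$, and to hide them from a learner that can restart at states of the optimal policy.

## III. Preliminaries

The state space is finite but arbitrarily large, and is divided into layers $1,\dots,H$. There are $A\ge2$ actions. A model $M$ assigns to each pair $z=(s,a)$ a finitely supported distribution $M(\cdot|z)$ of the reward and next state. Rewards are nonnegative and sum to at most 1 along any path of any model. All models share the initial distribution $\mu_0$.

The true model $M^*$ lies in a finite class $\mathcal M$. Its expected return is $J(\pi)$, and $\pi^*$ denotes an optimal policy. For each layer $h$, the dataset $\mathcal D$ contains $n$ independent tuples with $z\sim\mu_h$ and $(r,s')\sim M^*(\cdot|z)$. If $d_h^\pi$ is the true occupancy of $\pi$, its concentrability is
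$$C(\pi)=\max_{h,z}d_h^\pi(z)/\mu_h(z).$$

**Protocol.** The algorithm knows $H$, $A$, and bounds on $|\mathcal M|$ and $C(\pi^*)$. It keeps a training set, initially the pairs in $\mathcal D$, and has three operations.

- *Training (free).* It specifies any loss that depends on $M$ only through the distributions $M(\cdot|z)$ at training pairs. It receives a minimizer in $\mathcal M$, called a fitted model. Ties are broken by a fixed order on $\mathcal M$.
- *Simulation (free).* It reads $M(\cdot|s,a)$ for a fitted $M$ and an available state $s$. The available states are the *roots* and their descendants under fitted models. Roots are dataset states and draws from $\mu_0$. The number of draws may have any bound that does not depend on the number of states.
- *A round.* It adds at most $m$ pairs with available states to the training set.

The output policy may simulate fitted models from the states it meets, but may not train. A *non-branching* algorithm may read models at the pairs of $\mathcal D$, but its only roots are draws from $\mu_0$. Random actions at dataset states, as in CROP, form one branching round.

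**Notation.** Let $\hat M$ be the maximum-likelihood model and $\hat R$ its mean reward. Write $\hat{\mathbb E}_\pi$ and $\hat P_\pi$ for expectation and probability in $\hat M$, and put $\hat J_f(\pi)=\hat{\mathbb E}_\pi\sum_hf(z_h)$. The divergence $\mathrm{KL}(\pi\|\pi')$ is between trajectory laws in $\hat M$. Define
$$u_M(z)=1-\sum_o\sqrt{\hat M(o|z)M(o|z)}\in[0,1],\qquad u^*=u_{M^*}.$$
The capitals $U_M$, $U^*$ and $\bar U$ denote sums along a trajectory. For $f\ge0$, put
$$\|f\|_\mu=\sum_h\mathbb E_{\mu_h}f,\qquad \|f\|_{\mathcal D}=\frac1n\sum_{z\in\mathcal D}f(z).$$
For $K$ rounds and confidence parameter $\delta\in(0,1)$, set
$$\iota=\log\frac{3K(|\mathcal M|+1)^2}{\delta},\qquad \kappa=\frac\iota n,\qquad \mathcal V=\{M:\|u_M\|_{\mathcal D}\le3\kappa\}.$$

We use two standard inequalities. If $S$ is a sum of independent $[0,1]$ variables, then each of the Chernoff bounds
$$S\le2\mathbb ES+x,\qquad \mathbb ES\le2S+2x\tag{1}$$
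fails with probability at most $e^{-x}$. For a trajectory function $Y\in[0,1]$ and $\rho\ge e$, the Donsker–Varadhan inequality and $\rho^Y\le1+\rho Y$ give
$$\hat{\mathbb E}_\pi Y\le\frac{\mathrm{KL}(\pi\|\pi')+\rho\,\hat{\mathbb E}_{\pi'}Y}{\log\rho}.\tag{2}$$

The next two lemmas are versions of classical facts [21], [22]. The Appendix proves them.

**Lemma 1.** *With probability at least $1-\delta$, we have $\|u^*\|_\mu\le\kappa$, $M^*\in\mathcal V$, and $\|u_M\|_\mu\le2\|u_M\|_{\mathcal D}+2\kappa$ for all $M\in\mathcal M$.*

**Lemma 2.** *Let $P$ and $P'$ be the trajectory laws of a policy in $\hat M$ and $M$, in either order. For every trajectory function $f\ge0$,*
$$\mathrm{TV}(P,P')\le22\,\mathbb E_P\min(1,\sqrt{U_M}),\qquad \mathbb E_{P'}f\le4\,\mathbb E_Pf+20\|f\|_\infty\mathbb E_PU_M.$$

Throughout Section IV we work on the event of Lemma 1, and $c$ denotes an absolute constant.

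## IV. Method

### A. Model training with reweighted conservative rewards

Fix $\varepsilon\in(0,1]$ and $\rho\ge e$, and set
$$\lambda=\frac\varepsilon\rho,\quad\theta=\varepsilon\lambda,\quad\alpha=\frac\theta{2H},\quad I=\Big\lceil\frac{4H}\theta\log\Big(1+\frac H\theta\Big)\Big\rceil,\quad m_0=\Big\lceil\frac{I\iota}\lambda\Big\rceil.$$
Given rollouts $\tau_1,\dots,\tau_{m_0}$, start from $\bar u=0$ and minimize
$$l(M)=\|u_M\|_{\mathcal D}-\frac\kappa{2m_0}\sum_i\frac{U_M(\tau_i)}{\theta+\bar U(\tau_i)}.\tag{3}$$
If the minimizer has $l(M)<\|\bar u\|_{\mathcal D}-2\kappa$, replace $\bar u$ by $(1-\alpha)\bar u+\alpha u_M$ and repeat. Otherwise return the conservative reward
$$r=\hat R-\min(22,\bar u/\lambda).\tag{4}$$

Viewed as a loss for the reward $\hat R-u_M$, Equation (3) has the same two parts as CROP's loss: an error on the data and a mean reward on synthetic samples. The weights emphasize rollouts that have not yet been penalized. This stage needs no planning and no new rollouts.

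### B. Policy optimization

For a reward $f$, define the soft values in $\hat M$, with $V=0$ after layer $H$, by
$$Q(z)=f(z)+\hat{\mathbb E}[V(s')|z],\qquad V(s)=\log\Big(\frac1A\sum_ae^{Q(s,a)}\Big).$$
Let $\pi_f(a|s)=e^{Q(s,a)-V(s)}/A$ and $\Phi(f)=\mathbb E_{\mu_0}V$. Let $\pi_1$ be the uniform policy. Summing $\log(A\pi_f)=Q-V$ along a trajectory shows that every $\pi$ satisfies
$$\hat J_f(\pi)-\mathrm{KL}(\pi\|\pi_1)=\Phi(f)-\mathrm{KL}(\pi\|\pi_f).\tag{5}$$

**Algorithm 1: Refitted CROP (ReCROP), with step size $\eta$.**

1. Fit $\hat M$ and set $f_0=0$.
2. For $k=1,\dots,K$:
   - add $m_0$ rollouts of $\pi_k$ in $\hat M$, started from $\mu_0$, to the training set;
   - fit a conservative reward $r_k$ on these rollouts;
   - set $f_k=f_{k-1}+\eta r_k$ and $\pi_{k+1}=\pi_{f_k}$.
3. Output the policy $\hat\pi$ that picks one of $\pi_2,\dots,\pi_{K+1}$ uniformly at the start of each episode.

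### C. Theoretical analysis of ReCROP

Each reward only needs to be conservative for the next policy, up to a term for how far that policy moves.

**Lemma 3.** *Let $\lambda\le\varepsilon$. Suppose that each $r_k=\hat R-\phi_k$ has $0\le\phi_k\le44$ and $\|\phi_k\|_\mu\le8\kappa/\lambda$, and that*
$$J(\pi_{k+1})\ge\hat J_{r_k}(\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k)/\eta-\zeta.\tag{6}$$
*Then every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{H\log A}{\eta K}+\zeta+c\big[\varepsilon+C(\pi)(1/\lambda+H)\kappa\big].$$

*Proof.* Apply (5) at $\pi_{k+1}$ to both $f_k$ and $f_{k-1}$, and subtract:
$$\Phi(f_k)-\Phi(f_{k-1})=\eta\hat J_{r_k}(\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k).$$
Hence (6) telescopes. Using $\Phi(0)=0$ and then (5) at $\pi$,
$$J(\hat\pi)+\zeta\ge\frac{\Phi(f_K)}{\eta K}\ge\frac1K\sum_k\hat J_{r_k}(\pi)-\frac{H\log A}{\eta K}.$$
Apply Lemma 2 with $P$ the true law of $\pi$, for which $\mathbb E_PU^*\le C(\pi)\kappa$. This gives
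$$\hat J_{r_k}(\pi)\ge J(\pi)-22\sqrt{C(\pi)\kappa}-32C(\pi)\kappa/\lambda-880HC(\pi)\kappa.$$
Finally, $2\sqrt{C(\pi)\kappa}\le\varepsilon+C(\pi)\kappa/\lambda$. ∎

**Theorem 1.** *Run Algorithm 1 with the rewards (4) and $\eta=(\log\rho)/22$. Each round has size $m=\tilde O(H^2\rho^2\iota/\varepsilon^3)$ and uses $\tilde O(H\rho/\varepsilon^2)$ training calls. With probability at least $1-2\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{22H\log A}{K\log\rho}+c\Big[\varepsilon+C(\pi)\Big(\frac\rho\varepsilon+H\Big)\frac\iota n\Big].$$

*Proof.* **Step 1: Training stops.** Let
$$\Psi=\frac1{m_0}\sum_i\log(\theta+\bar U(\tau_i))-\frac{\|\bar u\|_{\mathcal D}}\kappa.$$
It starts at $\log\theta$ and never exceeds $\log(\theta+H)$.

An update multiplies $\theta+\bar U$ by $1+x$, where $x=\alpha(v-v')$ with
$$v=\frac{U_M}{\theta+\bar U}\le\frac H\theta,\qquad v'=\frac{\bar U}{\theta+\bar U}\le1.$$
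Since $x\ge-1/2$ and $x^2\le\alpha^2(v^2+1)\le\alpha v/2+\alpha^2$,
$$\log(1+x)\ge x-x^2\ge\alpha(v/2-1-\alpha).$$
So $\Psi$ increases by at least
$$\alpha\big[(\|\bar u\|_{\mathcal D}-l(M))/\kappa-1-\alpha\big]\ge\alpha/2.$$
There are therefore at most $I$ updates.

**Step 2: Consequences of stopping.** At the end, $l(M)\ge\|\bar u\|_{\mathcal D}-2\kappa$ for every $M$. Taking $M=\hat M$ gives $\|\bar u\|_{\mathcal D}\le2\kappa$. Since $\bar u$ is a convex combination of functions $u_M$, Lemma 1 gives $\|\bar u\|_\mu\le6\kappa$.

Taking $M=M^*$ shows that the batch mean of $U^*/(\theta+\bar U)$ is at most 10. Put
$$Y=\min\{1,\;6\lambda U^*/(\theta+\bar U)\}.$$
Given the past, there are at most $(|\mathcal M|+1)^I$ possible functions $\bar u$. By (1) and a union bound, with probability at least $1-\delta$, every round satisfies
$$\hat{\mathbb E}_{\pi_k}Y\le120\lambda+2I\iota/m_0\le122\lambda.$$

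**Step 3: Conservatism.** The AM–GM inequality gives
$$22\sqrt{U^*}\le\frac{\theta+\bar U}\lambda+\frac{121\lambda U^*}{\theta+\bar U}.$$
Consequently,
$$22\min(1,\sqrt{U^*})\le\varepsilon+\sum_h\min(22,\bar u(z_h)/\lambda)+22Y.$$
Lemma 2 now gives $J(\pi)\ge\hat J_{r_k}(\pi)-\varepsilon-22\hat{\mathbb E}_\pi Y$ for every $\pi$. By (2) with $\pi'=\pi_k$, condition (6) holds with $\zeta=c\varepsilon$. Lemma 3 finishes the proof. ∎

More training calls remove both the factor 22 and the dependence of $n$ on $\rho$. To *list* the class on a set of training pairs means to obtain one model for each distinct restriction to that set. This takes at most $|\mathcal M|+1$ calls, with a loss that is 1 on restrictions already found and 0 otherwise.

The *exhaustive variant* uses $m_0=\lceil\rho\iota/\varepsilon\rceil$ and $\eta=\log\rho$. In each round it lists the class on the training set and keeps the listed models in $\mathcal V$. For these it sets
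$$r_M=\hat R-\min(44,u_M/\varepsilon).$$
It then chooses a convex combination $r_k$ of the $r_M$ such that
$$\hat J_{r_k}(\pi_{k+1})\le\min_M\hat J_{r_M}(\pi_{k+1})+\varepsilon.\tag{7}$$

To find one, minimize $\Phi(f_{k-1}+\eta\sum_Mw_Mr_M)$ over the simplex. Its derivative in $w_M$ is $\eta\hat J_{r_M}$ at the corresponding soft policy. First-order optimality thus gives (7) with no error. Conditional on the initial state, these values are bounded and Lipschitz in $w$, with constants depending only on $H$ and $\eta$. So $\mu_0$ can be replaced by a sample whose size is independent of the number of states, and (7) then holds in all rounds with probability at least $1-\delta$.

**Theorem 2.** *The exhaustive variant is non-branching and has $m=H\lceil\rho\iota/\varepsilon\rceil$. With probability at least $1-3\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{H\log A}{K\log\rho}+c\Big[\varepsilon+C(\pi)\Big(\frac1\varepsilon+H\Big)\frac\iota n\Big].$$

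*Proof.* In round $k$, some listed $M\in\mathcal V$ agrees with $M^*$ on the training set. Let $E$ be the event that a trajectory visits a pair where these two models differ. No rollout in the batch lies in $E$. A union bound over models and rounds gives $\hat P_{\pi_k}(E)\le\iota/m_0\le\varepsilon/\rho$, with probability at least $1-\delta$.

Trajectories in $M$ and $M^*$ can be coupled until $E$ occurs. Thus $J(\pi)$ is at least the return in $M$ minus the probability of $E$ in $M$. Transfer both terms to $\hat M$ by Lemma 2:
$$J(\pi)\ge\hat J_{\hat R}(\pi)-44\,\hat{\mathbb E}_\pi\min(1,\sqrt{U_M})-\hat P_\pi(E).$$
Since $44\sqrt U\le U/\varepsilon+484\varepsilon$,
$$J(\pi)\ge\hat J_{r_M}(\pi)-484\varepsilon-\hat P_\pi(E).$$
Take $\pi=\pi_{k+1}$, and use (7) and (2) with $Y=\mathbf 1_E$. This proves (6) with $\zeta=486\varepsilon$. Apply Lemma 3 with $\lambda=\varepsilon$. ∎

Hence $n=O(C\iota(\varepsilon^{-2}+H/\varepsilon))$ suffices for statistical error $O(\varepsilon)$. The leading term matches that of exact max–min planning [7].

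### D. Random actions at dataset states

Branching can remove the factor $1/\varepsilon$ from the number of rounds.

**Theorem 3.** *Let $1\le K\le H$, $C\ge1$ and $\varepsilon\in(0,1]$. Set*
$$\eta=\frac{H+H\log A}\varepsilon,\qquad\Gamma=\frac{16CK^2(\eta+H)}{\varepsilon^2},\qquad n=\lceil\iota\,\Gamma^{2K+2}\rceil.$$
*There is an algorithm that uses $2n$ offline samples per layer and $K$ rounds of size $nHA^{\lceil H/K\rceil}$. With probability at least $1-3\delta$, its output satisfies $J(\hat\pi)\ge J(\pi)-6\varepsilon$ for every $\pi$ with $C(\pi)\le C$.*

*Proof.* Use the first half of the data to define $\hat M$ and $\mathcal V$. Split the layers into $K$ consecutive blocks of length at most $b=\lceil H/K\rceil$. Let $h_j$ be the first layer of block $j$, and let $\nu_j$ be the state marginal of $\mu_{h_j}$. In this proof, put
$$\theta=\frac{\varepsilon^2}{2H^2},\qquad\mathcal B_M=\{z:u_M(z)>\theta\},\qquad\varepsilon_j=\frac{(K+1-j)\varepsilon}K.$$

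**Step 1: Planning with blocked pairs.** For a set $X$ of pairs, define
$$Q_X(z)=\begin{cases}0,&z\in X,\\1+\eta\hat R(z)+\hat{\mathbb E}[V_X(s')|z],&z\notin X.\end{cases}$$
Obtain $V_X$ and $\pi_X$ from $Q_X$ as in Section IV-B. Then $0\le V_X\le\eta+H$.

Let $W_X(\pi)$ be the expected reward collected in $\hat M$ before entering $X$. Identity (5), applied to episodes stopped at $X$, gives
$$W_X(\pi_X)\ge W_X(\pi)-\varepsilon\quad\text{for all }\pi.\tag{8}$$

Let $g_X(F,s)$ be the probability that $\pi_X$, started at $s$ in $\hat M$, reaches a pair of $F\setminus X$ before entering $X$. We claim that $\Delta=V_X-V_{X\cup F}$ satisfies
$$e^{-\Delta(s)}\le1-g_X(F,s)/2,\quad\text{and hence}\quad\Delta(s)\ge g_X(F,s)/2.\tag{9}$$
Indeed, $e^{-\Delta(s)}$ is the $\pi_X$-average of $e^{Q_{X\cup F}-Q_X}$. This quantity equals 1 on $X$ and is at most $1/e$ on $F\setminus X$. Elsewhere it is at most $\hat{\mathbb E}[e^{-\Delta(s')}|z]$, by Jensen's inequality. Backward induction proves (9).

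**Step 2: The algorithm.** Start with $X=\emptyset$. For $j=K,\dots,1$, do the following.

1. From each of the $n$ held-out states in layer $h_j$, generate $A^b$ rollouts in $\hat M$. Use uniform actions in block $j$ and $\pi_X$ afterwards. These rollouts form the round's batch.
2. List the class on this batch together with the first half of the data. Keep the listed models in $\mathcal V$.
3. Let $F_M$ contain the pairs of $\mathcal B_M$ in block $j$. If $j<K$, also include all pairs $(s,a)$ in layer $h_{j+1}$ with $g_X(\mathcal B_M,s)>\varepsilon_{j+1}$. Keep these sets fixed during the round.
4. While some kept $M$ has held-out mean of $g_X(F_M,\cdot)$ above $\Gamma^{-j}$, replace $X$ by $X\cup F_M$.

The output is $\hat\pi=\pi_X$. By (9), block $j$ makes at most $I_j=2(\eta+H)\Gamma^j$ additions. From layer $h_{j+1}$ onward, they change the policy only at states where every action has been blocked.

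**Step 3: An invariant.** We show that after block $j$ is processed, every $M\in\mathcal V$ satisfies
$$\nu_j\{s:g_X(\mathcal B_M,s)>\varepsilon_j\}\le4K\Gamma^{-j}/\varepsilon.\tag{10}$$
Condition on the first half of the data and on earlier rounds. The held-out states in layer $h_j$ remain independent draws from $\nu_j$. There are at most $(|\mathcal M|+1)^{I_j}$ possible final sets $X$. By (1), except with probability $\delta/K$, every kept $M'$ satisfies
$$\mathbb E_{\nu_j}g_X(F_{M'},s)\le2\Gamma^{-j}+2(I_j+1)\kappa\le3\Gamma^{-j}.$$

For two models $M,M'$, let $p(s)$ be the probability that one rollout from $s$ visits a pair where they differ. Put $q=\min(1,A^bp)$. All rollouts from $s$ miss these pairs with probability at most $1-q(s)/2$. Hence, except with probability $\delta/K$, any two models that agree on the batch have
$$\mathbb E_{\nu_j}q\le2\kappa\le\Gamma^{-j}.$$

Now let $M'$ be the listed representative of $M\in\mathcal V$. It also lies in $\mathcal V$. A path that has not entered the final set $X$ is at most $A^b$ times more likely under $\pi_X$ than under the rollout policy. Therefore,
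$$g_X(\mathcal B_M,s)\le q(s)+g_X(\mathcal B_{M'},s)\le q(s)+g_X(F_{M'},s)+\varepsilon_{j+1}.$$
Since $\varepsilon_j-\varepsilon_{j+1}=\varepsilon/K$, Markov's inequality proves (10).

**Step 4: The blocked set is small.** By Lemma 1 and (10) for block $j+1$, the pairs added for block $j$ have total $\mu$-mass at most
$$I_j\Big(\frac{8\kappa}\theta+\frac{4K\Gamma^{-j-1}}\varepsilon\Big)\le\frac\varepsilon{CK}.$$
A policy with $C(\pi)\le C$ thus enters the final $X$ with true probability at most $\varepsilon$. Lemma 2 gives
$$W_X(\pi)\ge J(\pi)-\varepsilon-22\sqrt{C\kappa}\ge J(\pi)-2\varepsilon.$$

**Step 5: The output performs well.** The existence of such a policy implies $\mu_0\le C\nu_1$. By (10), in $\hat M$ the output enters $\mathcal B_{M^*}$ before $X$ with probability at most $2\varepsilon$. Outside $\mathcal B_{M^*}$, the one-step total variation between $\hat M$ and $M^*$ is at most $\sqrt{2\theta}=\varepsilon/H$. A stepwise coupling gives $J(\pi_X)\ge W_X(\pi_X)-3\varepsilon$. Combine this with (8) and Step 4. ∎

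## V. Lower Bounds

### A. Hard instances

All models in the hard instances share the true transitions. Adversarial training of the dynamics therefore cannot help.

**Theorem 4.** *Let $m,N\ge1$ be integers, $G\ge1$ and $\xi\in(0,1)$. Put*
$$d=\lceil\log_2N\rceil,\qquad b=\Big\lceil\log_A\frac{4mNH^2}\xi\Big\rceil,\qquad\ell=\Big\lfloor\frac{H-1}b\Big\rfloor-d,$$
*and assume $\ell\ge1$. Consider any randomized algorithm with $K<N\ell$ rounds of size $m$, in one of the following cases:*

- *(a) $C\ge A\,(4\max(G,NH)/\xi)^{d+1}$ and $n\le GC$;*
- *(b) $C\ge A$, $n$ is arbitrary, and the algorithm is non-branching;*
- *(c) $C\ge A$, $n$ is arbitrary, and $N=1$.*

*Then there is a realizable instance with $C(\pi^*)\le C$ and $\log|\mathcal M|\le2NH\log A$ on which*
$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge(1-\xi)/N.$$

The instance contains a chain of $N\ell$ secret words, each discoverable only after its predecessor. The chain is spread over $N$ equally likely leaves. Most links run backward in time, so restarting on the optimal path does not reveal them. The forward links are hidden among decoys.

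*Proof.* We prove (a) for a random instance. Averaging then gives a fixed instance. Let $p=\xi/(4\max(G,NH))$.

**Step 1: Dynamics.** A *word* is a string of $b$ actions. Take a full binary tree of depth at most $d$ with $N$ leaves, numbered from left to right. Call the lowest common ancestor of leaves $i$ and $i+1$ *node $i$*. These are all the internal nodes.

An episode starts at the top of the tree. At node $i$ the agent plays a word $w_i$. It then moves to a child with probability proportional to that child's number of leaves. The final leaf is thus uniform, whatever the actions.

At leaf $i$ the agent plays $\ell$ words, named in order of play
$$y_{i\ell},\ y_{i\ell-1},\ \dots,\ y_{(i-1)\ell+1}.$$
Later actions do not affect the reward, which is paid only at layer $H$.

The state contains the layer, the tree position, and a seed $x$. The seed is drawn uniformly from $\{1,\dots,S\}$ by $\mu_0$. The state also contains the masked actions $a_j+\psi_j(x)\bmod A$ for all earlier steps $j$. The pads $\psi_j(x)$ are independent and uniform, and are fixed with the instance.

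Finally, the state keeps a *list* for each $w_i$ that has been begun. At leaf $i+1$ it also keeps one for $y_{i\ell+1}$. A list initially contains only the empty string. When action $a$ is played in its word, the list is updated as follows, for every string $v$ of the current length:

- the string $va$ is included exactly when $v$ was included;
- each $va'$ with $a'\ne a$ is included by an independent coin of probability $p$.

For a fixed sequence of actions, the list therefore contains the played string, and contains every other string independently with probability $p$. On entering layer $H$ the lists are erased, except that leaf $i+1$ retains
$$Z=\operatorname{list}(w_i)\setminus\operatorname{list}(y_{i\ell+1}).$$

**Step 2: Models.** Draw independent uniform words $\sigma_1,\dots,\sigma_{N\ell}$. The *correct* play is $y_t=\sigma_t$ and $w_i=\sigma_{i\ell+1}$.

For $2\le t\le N\ell$, let $y'_t=w_i$ if $t=i\ell+1$, and let $y'_t=y_t$ otherwise. In both cases, $y'_t$ is completed before $y_{t-1}$ begins. Define sets of terminal states by
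$$\begin{aligned}
B_1&=\{\text{leaf }1,\ y_1\ne\sigma_1\},\\
B_t&=\{\text{leaf }\lceil(t-1)/\ell\rceil,\ y_{t-1}=\sigma_{t-1},\ y'_t\ne\sigma_t\},\\
B'_{i,v}&=\{\text{leaf }i+1,\ v\in Z\}.
\end{aligned}$$
For $0\le t\le N\ell$ and words $\mathbf v=(v_1,\dots,v_{N-1})$, the model $M_{t,\mathbf v}$ pays 0 on
$$B_1\cup\dots\cup B_t\cup\bigcup_iB'_{i,v_i},$$
and pays 1 at other terminal states. Order the models by $t$, and then lexicographically by $\mathbf v$. Their number is $(N\ell+1)A^{b(N-1)}\le A^{2NH}$.

The true model has $t=N\ell$ and $v_i=\sigma_{i\ell+1}$. Correct play avoids all its zero-reward sets. It therefore defines an optimal policy $\pi^*$, with return 1.

**Step 3: Data.** For $h<H$, draw a state from the occupancy of $\pi^*$. Resample every list whose word has been begun, now including *every* string independently with probability $p$. Then draw a uniform action. This defines $\mu_h$.

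Under $\pi^*$, each list has this product law conditioned on one inclusion. There are at most $d+1$ lists, so
$$d_h^{\pi^*}/\mu_h\le Ap^{-d-1}\le C.$$
Let $\mu_H$ put weight $1/C$ on $d_H^{\pi^*}$, and the remaining weight on a dummy pair where every model pays 1. Thus $C(\pi^*)\le C$.

**Step 4: One secret per round.** Consider an ideal experiment with three changes.

1. The roots, including the start of the test episode, receive distinct seeds. We regard each dataset successor $s'$ as a descendant of its root $s$.
2. In terminal data at leaves $2,\dots,N$, the set $Z$ contains every word independently with probability $p(1-p)$. The recorded reward remains 1.
3. After $k$ rounds, training minimizes only over models with $t\le k$.

For large $S$, the first change can be coupled to have no effect except with probability $\xi/4$. The second affects only whether the correct word belongs to $Z$. It has an effect with probability at most $np/C\le\xi/4$.

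We claim that in the ideal experiment, everything the algorithm can observe after $k$ rounds is a function of $\sigma_1,\dots,\sigma_k$ and of randomness independent of $\sigma$.

To see this, reveal for each root its seed, position, lists or set $Z$, masked actions, and pads from its layer onward. These are independent of $\sigma$, because the earlier pads are uniform and stay hidden. They determine all transitions below that root.

The actions before a root are correct. Hence a word in a descendant equals its correct value $\sigma_t$ exactly when its symbols played after the root agree with $\sigma_t$. Membership in $B_1,\dots,B_k$ is therefore determined by $\sigma_1,\dots,\sigma_k$ and the revealed information. Membership in $B'_{i,v}$ is read from $Z$. This proves the claim.

Suppose that a state in batch $k$ lies in $B_t$ for some $t>k$. Since $y'_t$ is incorrect, one of its symbols was played after the root. All of $y_{t-1}$ was then played after the root, and it equals $\sigma_{t-1}$. But $t-1\ge k$, so this secret is independent of batch $k$. Each state has at most $\ell$ candidate words. The probability that this happens in any round is at most $Km\ell A^{-b}$.

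If it never happens, then after round $k$ each $M_{t,\mathbf v}$ with $t>k$ agrees on the training set with $M_{k,\mathbf v}$. The latter comes first in the order. The third change then has no effect, regardless of the losses or the number of calls.

**Step 5: Some leaf fails.** Fix the test seed, the output policy's randomness, and one list coin for every list and string. Run the policy once for each leaf. Two runs coincide until their tree paths separate, so every $w_i$ and $y_t$ has a single value.

Since $K<N\ell$, in the ideal experiment $y_{N\ell}=\sigma_{N\ell}$ has probability $A^{-b}$. The two guessing events together have probability at most
$$(Km\ell+1)A^{-b}\le\xi/4.$$

Except with probability $Nbp\le\xi/4$, no prefix of $\sigma_{i\ell+1}$ has a successful coin in the list of $y_{i\ell+1}$, for any $i$. On this event, that list contains $\sigma_{i\ell+1}$ only if $y_{i\ell+1}=\sigma_{i\ell+1}$.

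Suppose that all $N$ runs pay 1. Avoiding $B_1,\dots,B_\ell$ forces $y_t=\sigma_t$ for $t\le\ell$. Avoiding $B_{\ell+1}$ forces $w_1=\sigma_{\ell+1}$, so this word is in the list of $w_1$. Avoiding $B'_{1,\sigma_{\ell+1}}$ puts it in the list of $y_{\ell+1}$, and hence $y_{\ell+1}=\sigma_{\ell+1}$. Continuing through the leaves gives $y_{N\ell}=\sigma_{N\ell}$.

Outside four events of probability at most $\xi/4$ each, some run must therefore pay 0. Each leaf has probability $1/N$, which proves (a).

**Step 6: The other cases.** In (c) there are no lists. The density ratio before layer $H$ is $A$, and the second change is unnecessary. The proof then places no restriction on $n$.

For (b), remove the lists and put
$$B'_{i,v}=\{\text{leaf }i+1,\ w_i=v\ne y_{i\ell+1}\}.$$
All models agree at every dataset pair. Every other state the algorithm may use descends from an initial state, so its membership in $B'_{i,v}$ is determined by the algorithm's own actions. Steps 4 and 5 apply without the second change and without the list coins. ∎

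### B. The round complexity

Say that an algorithm *succeeds at coverage $C$* if its expected suboptimality is at most $\varepsilon$ on every realizable instance with $C(\pi^*)\le C$ and $\log|\mathcal M|\le\Lambda$.

**Corollary 1.** *Let $L=H\log A/\log m$. Consider a sequence of parameters with*
$$\varepsilon\to0,\qquad\Lambda\ge\frac{2H\log A}\varepsilon,\qquad\log\frac{AH\Lambda}\varepsilon=o(\log m),\qquad\log\frac1\varepsilon=o(L).$$

1. *Let $G$ satisfy $\Lambda(\varepsilon^{-2}+H/\varepsilon)=o(G)$. The least number of rounds that permits success at every coverage $C$ with $n\le GC$ is $(1+o(1))L/\varepsilon$.*
2. *For any $C\ge A$ and unlimited $n$, the least number of rounds for a non-branching algorithm is $(1+o(1))L/\varepsilon$.*
3. *For any $C\ge A$ with $L\log(CAH/\varepsilon)=o(\log m)$ and unlimited $n$, the least number of rounds is $(1+o(1))L$.*

*Proof.* Let $\xi\to0$ sufficiently slowly.

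For the upper bounds in 1 and 2, apply Theorem 2 with accuracy and confidence parameters both equal to $\xi\varepsilon$, and with $\rho=\xi\varepsilon m/(2H\iota)$. Then $\iota=O(\Lambda)$ and $\log\rho=(1-o(1))\log m$. The expected suboptimality is at most $(1+o(1))L/K+o(\varepsilon)$.

For the lower bounds, use Theorem 4(a) and (b) with $N=\lceil(1-\xi)/\varepsilon\rceil-1$. Then $(1-\xi)/N>\varepsilon$ and $b=(1+o(1))\log_Am$. Since $d=o(L)$, we obtain $N\ell=(1-o(1))L/\varepsilon$.

For 3, apply Theorem 3 with $K=\lceil(1+\xi)L\rceil$, accuracy $\varepsilon/12$ and $\delta=\varepsilon/6$. Here $\log(nHA)=o(\log m)$, so its batch size is at most $nHA\,m^{1/(1+\xi)}\le m$. Theorem 4(c) gives the matching lower bound. ∎

For example, all three regimes are compatible with $A=2$, $\varepsilon=1/H$, $\Lambda=2H^2$ and $\log m=H^{2/3}$.

## VI. Discussion

The results separate three aspects of CROP. Placing all conservatism in the reward loses nothing to leading order in the first two regimes, since Theorem 2 never changes the planning dynamics. Fitting the reward only once fails in the worst case, by Theorem 4(c). Random actions at dataset states can save a factor $1/\varepsilon$ in rounds, but only when the offline sample size grows faster than linearly in $C$.

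Random tie-breaking does not evade the lower bound. Suppose that the trainer returns a uniformly random minimizer and is called at most $T$ times. Replace $M_{t,\mathbf v}$ by $R^{N\ell-t}$ copies that differ only at an unreachable state, where $R=1+\lceil T/\xi\rceil$. In Step 4, each call then returns $t>k$ with probability at most $\sum_{j\ge1}R^{-j}\le\xi/T$. Theorem 4 holds with $1-2\xi$ in place of $1-\xi$, and $\log|\mathcal M|$ grows by at most $N\ell\log R$.

The results have the following limitations.

- The lower bounds concern black-box access and forward simulation. An explicitly described class may require no synthetic data.
- The hard data distributions are not the occupancies of a single behavior policy. In Theorem 4(a), the required $C$ is quasi-polynomial in $G$, $H$ and $1/\varepsilon$.
- The sharp constants use up to $|\mathcal M|+1$ training calls per round. Only Theorem 1 has a polynomial number of calls. All upper bounds assume exact training and planning.
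- With branching, ample data, small $C$ and polynomial $m$, the bounds leave a gap between order $L$ and order $L/\varepsilon$.

## VII. Conclusion

This study measures how much feedback from policy optimization a conservative model needs. For finite realizable classes under black-box access, and in the regime of Corollary 1, the worst-case answer with data linear in coverage is $(1+o(1))H\log A/(\varepsilon\log m)$ rounds. With ample data and sufficiently large batches, random actions at dataset states remove exactly the factor $1/\varepsilon$. Determining the trade-off between these two cases is a natural next problem.

## Appendix: Proofs of the Preliminary Lemmas

*Proof of Lemma 1.* For fixed $M$, let
$$v_M(z)=1-\sum_o\sqrt{M(o|z)M^*(o|z)}.$$
The square root of the likelihood ratio of $M$ to $M^*$ has expectation
$$\prod_h(1-\mathbb E_{\mu_h}v_M)^n\le e^{-n\|v_M\|_\mu}.$$
The ratio is at least 1 for $\hat M$, and $v_{\hat M}=u^*$. Markov's inequality and a union bound give $\|u^*\|_\mu\le\kappa$, except with probability $\delta/3$.

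Now apply both parts of (1), with $x=\iota$, to the discrepancy of each pair of models. Except with probability $2\delta/3$, this gives $\|u^*\|_{\mathcal D}\le2\|u^*\|_\mu+\kappa$ and the last assertion of the lemma. ∎

*Proof of Lemma 2.* We use Lenglart's inequality [23] in the following form. A square-integrable martingale $N$ starting at 0, with predictable quadratic variation $\langle N\rangle$, satisfies
$$\mathbb E|N_H|\le3\,\mathbb E\sqrt{\langle N\rangle_H}.$$

Work under $P$, and write $u_h=u_M(z_h)$ and $U=U_M$. Let $Z_h$ be the square root of the likelihood ratio $P'/P$ through step $h$, with $Z_0=1$. Given the history through $z_h$, the next multiplicative factor has mean $1-u_h$ and second moment at most 1. Its variance is therefore at most $2u_h$.

Let $I_h$ indicate that $u_1+\dots+u_h\le1$ and $Z_0,\dots,Z_{h-1}<2$. These indicators are predictable and nonincreasing. Define the stopped value
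$$Z=1+\sum_hI_h(Z_h-Z_{h-1}).$$
Then $\mathbb EZ^2\le1$, and
$$Z-1=N_H-\sum_hI_hZ_{h-1}u_h$$
for a martingale with $\langle N\rangle_H\le8\min(1,U)$. It follows that
$$1-\mathbb EZ\le2\,\mathbb EU,\qquad\mathbb E|Z-1|\le(3\sqrt8+2)\,\mathbb E\min(1,\sqrt U).$$

On $\{U\le1\}$, either $Z=Z_H$ or $Z\ge2$. In both cases, $(1-Z_H^2)_+\le2|Z-1|$. Therefore,
$$\mathrm{TV}(P,P')=\mathbb E(1-Z_H^2)_+\le P(U>1)+2\,\mathbb E|Z-1|\le22\,\mathbb E\min(1,\sqrt U).$$

For the second inequality, let $\mathcal G=\{U\le1,\ Z<2\}$, viewed as a subset of the support of $P$. On $\mathcal G$ we have $P'=Z^2P\le4P$. Since $Z^2\le4(Z-1)^2$ when $Z\ge2$,
$$\begin{aligned}
P'(\mathcal G^c)&=1-\mathbb E[Z^2\mathbf 1_{\mathcal G}]\\
&\le(1-\mathbb EZ^2)+4\,\mathbb E(Z-1)^2+4P(U>1)\\
&\le8(1-\mathbb EZ)+4\,\mathbb EU\le20\,\mathbb EU.
\end{aligned}$$
Splitting $\mathbb E_{P'}f$ over $\mathcal G$ and its complement completes the proof. ∎
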